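# The Geometry of the Dual Set and the Gradient Complexity of Nonconvex-Concave Minimax Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal rates known for smooth nonconvex-concave minimax problems describe the feasible set $\mathcal Y$ of the maximizing player by its diameter alone. We give upper and lower bounds for each individual $\mathcal Y$. For every compact convex $\mathcal Y$, a deterministic algorithm finds an $\varepsilon$-stationary point of the value function with
$$\tilde{\mathcal O}\Big(\frac{L\Delta}{\varepsilon^2}\,\inf_{\rho>0}\Big\{1+\log N(\mathcal Y,\rho)+\frac{L\rho}{\varepsilon}\Big\}\Big)$$
gradient calls, where $N(\mathcal Y,\rho)$ is the covering number. A lower bound for all randomized algorithms matches this, up to logarithms, on every permutation-invariant set, every sign-invariant set and every polytope with polynomially many vertices. On an arbitrary set, the algorithm attains up to logarithms every power rate between $\varepsilon^{-2}$ and $\varepsilon^{-8/3}$ that any algorithm attains. We also find game-stationary points on the simplex with $\tilde{\mathcal O}(\varepsilon^{-12/5})$ calls, and show that nonconvex-linear problems can be polynomially easier than nonconvex-concave problems on the same set.

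## 1 Introduction

This paper studies the problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y),\tag{P}$$
where $\mathcal X\subseteq\mathbb R^d$ is closed and convex, $\mathcal Y\subseteq\mathbb R^m$ is compact and convex, and $f$ is smooth and concave in $y$. The dual set $\mathcal Y$ is usually known and structured. It is a simplex in robust learning over several domains, and a capped simplex or a divergence ball in distributionally robust optimization.

Two solution concepts are in use: optimization stationarity of the value function, and game stationarity of the pair $(x,y)$. Proximal methods reach them in $\tilde{\mathcal O}(\varepsilon^{-3})$ and $\tilde{\mathcal O}(\varepsilon^{-5/2})$ calls, respectively (Thekumparampil et al., 2019; Lin et al., 2020; Ostrovskii et al., 2021). Pan et al. (2026) removed the logarithms and proved both rates optimal for deterministic algorithms. Related lower bounds are due to Wu et al. (2026) and Zhang et al. (2026).

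Among parameter-free methods, the algorithms of Yang, Zhang and Xu (2024) reach game stationarity in $\mathcal O(\varepsilon^{-4})$ calls for concave objectives and $\mathcal O(\varepsilon^{-3})$ calls for linear ones. Ke et al. (2026) improved this to $\mathcal O(\varepsilon^{-5/2})$.

For convex problems, the shape of the feasible set is known to matter. Matrix games with a simplex have complexity $\tilde\Theta(\varepsilon^{-2/3})$ (Kornowski and Shamir, 2024; Karmarkar et al., 2026). Guzmán (2015) asked for the rates on $\ell_q$ balls when regularity is measured in another norm, and Bullins et al. (2026) treat the Lipschitz case.

The hard instances of Pan et al. use a Euclidean ball whose dimension is comparable to the total number of calls. They therefore leave open two questions suggested by the results and experiments of Yang et al. What is the complexity of (P) on the dual set at hand? On that set, is a linear objective really easier than a concave one?

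### 1.1 Contributions

Put $r=\varepsilon/L$, where $L$ is the smoothness constant. Say that $\mathcal Y$ *carries an $n$-cube of side $\gamma$* if its orthogonal projection onto some $n$-dimensional subspace contains such a cube. Define
$$\mathcal E_{\mathcal Y}(r)=\inf_{\rho>0}\Big\{1+\log N(\mathcal Y,\rho)+\frac\rho r\Big\},\qquad \mathcal Q_{\mathcal Y}(r)=\max\{n:\mathcal Y\text{ carries an $n$-cube of side }r\sqrt n\},$$
with $\mathcal Q_{\mathcal Y}(r)=1$ if there is no such cube. With $\Delta$ the initial gap, we prove the following.

- Optimization stationarity costs at most $\tilde{\mathcal O}(L\Delta\varepsilon^{-2}\mathcal E_{\mathcal Y}(r))$ calls on every $\mathcal Y$ (Theorem 1).
- Game stationarity on the simplex costs $\tilde{\mathcal O}(\varepsilon^{-12/5})$ calls for every concave objective (Theorem 2).
- Optimization stationarity needs $\Omega(L\Delta\varepsilon^{-2}\mathcal Q_{\mathcal Y}(r))$ calls on every $\mathcal Y$, even with randomization (Theorem 3). In particular, the $\varepsilon^{-3}$ bound holds already in dual dimension $\varepsilon^{-1}$.
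- The bounds of Theorems 1 and 3 match in the senses stated in the abstract (Theorem 4).
- On a unit ball of dimension $m\le L/\varepsilon$, the factor multiplying $L\Delta\varepsilon^{-2}$ is $\Omega(m)$ for concave objectives but $\mathcal O(\sqrt m)$ for linear ones (Theorem 5).

| Dual set in $\mathbb R^m$ | Optimal complexity divided by $L\Delta\varepsilon^{-2}$ |
|---|---|
| Unit Euclidean ball | $\min\{m,\ r^{-1}\}$ |
| Unit $\ell_q$ ball, $1\le q\le2$ | $\min\{m,\ r^{-2q/(q+2)}\}$ |
| Simplex | $\min\{m,\ r^{-2/3}\}$ |
| Simplex with $y_i\le1/k$, $k\le m/2$ | $\min\{m,\ r^{-2/3},\ 1+r^{-1}k^{-1/2}\}$ |
| Ellipsoid with semiaxes $i^{-a}$, $a\ge0$ | $\min\{m,\ r^{-1/(1+a)}\}$ |

*Table 1: Optimization stationarity for $r\le1$, up to logarithms. Each entry holds for both deterministic and randomized algorithms.*

These results count gradient calls only. The algorithm has nested loops, and its work between calls can be exponential. We claim no priority for the convex rates on $\ell_q$ balls that its subroutine implies.

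### 1.2 Organization

Section 2 presents the algorithm and Section 3 the lower bound. Section 4 compares them, Section 5 treats linear objectives, and Section 6 concludes.

**Notation.** Unmarked norms are Euclidean, and $\mathcal P_Z$ is the projection onto $Z$. We write $D$ for the diameter of $\mathcal Y$, and $N(Z,\rho)$ for the least size of a $\rho$-net contained in $Z$. The letter $C$ denotes absolute constants, and $g$ is a standard Gaussian vector. The symbols $\tilde{\mathcal O}$, $\lesssim$ and $\gtrsim$ hide absolute constants and fixed powers of $\log(2+m+D/r+L\Delta/\varepsilon^2)$.

We use two elementary facts.

**(F1)** If $Z\subseteq\mathcal Y$ lies within distance $\rho$ of a union of $M$ affine subspaces of dimension $k$, then $N(Z,4\rho)\le M(1+2D/\rho)^k$. To see this, cover the projection of $Z$ on each subspace.

**(F2)** A $j$-cube of side $\gamma$ contains an $n$-cube of side $\gamma\sqrt{j/(2n)}$ for each $n\le j$. To see this, tie its coordinates in blocks of size $\lfloor j/n\rfloor$. Hence $\mathcal Q_{\mathcal Y}(ar)\ge\mathcal Q_{\mathcal Y}(r)/(3a)$ for $a\ge1$.

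## 2 An entropy-adapted algorithm for nonconvex-concave minimax problems

A *gradient call* returns $f$ and $\nabla f$ at a point of $\mathcal X\times\mathcal Y$. Both sets are known to the algorithm. Let $\Phi(x)=\max_{y\in\mathcal Y}f(x,y)$.

**Assumption 1.** The gradient $\nabla f$ is $L$-Lipschitz on $\mathcal X\times\mathcal Y$, and each $f(x,\cdot)$ is concave. The starting point satisfies $\Phi(x_0)-\inf_{\mathcal X}\Phi\le\Delta$, where $\Delta\ge\varepsilon^2/L$.

**Definition 1.** A point $z\in\mathcal X$ is *$\varepsilon$-optimization-stationary* if $2L\|z-\hat z\|\le\varepsilon$, where $\hat z$ minimizes $\Phi+L\|\cdot-z\|^2$ over $\mathcal X$.

This is the usual condition on the Moreau envelope. Game stationarity is measured as in Yang et al. (2024).

**Definition 2.** For $\beta>0$, the *stationarity gap* is
$$\nabla G_\beta(x,y)=\beta\big(x-\mathcal P_{\mathcal X}(x-\nabla_xf(x,y)/\beta),\ \ y-\mathcal P_{\mathcal Y}(y+\nabla_yf(x,y)/\beta)\big).$$

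Let $R$ be a known continuous convex function on $\mathcal Y$. It is zero except in Section 2.2. For $z\in\mathcal X$, put
$$F_z(x,y)=f(x,y)+L\|x-z\|^2,\qquad\psi_z(y)=\min_{x\in\mathcal X}F_z(x,y),\qquad\Theta_z=\psi_z-R.$$
The function $F_z(\cdot,y)$ is $L$-strongly convex and $3L$-smooth. Its minimizer $x_z(y)$ is $1$-Lipschitz in $y$. The outer loop is an inexact proximal point method.

> **Algorithm 1: entropy-adapted proximal algorithm**
>
> **Step 1:** Input $z_1=x_0$. Set $\tau=Lr^2/512$ and $k=1$.
>
> **Step 2:**
> (a) Choose a compact convex $\mathcal Y_k\subseteq\mathcal Y$ containing the maximizers of $\Theta_{z_k}$. By default, $\mathcal Y_k=\mathcal Y$.
> (b) Find a $\tau$-maximizer $y_k$ of $\Theta_{z_k}$ by bisection on the level in Algorithm 2.
> (c) Find a $\tau$-minimizer $x_k$ of $F_{z_k}(\cdot,y_k)$ by projected gradient descent.
>
> **Step 3:** If $\|x_k-z_k\|\le3r/8$, stop. Otherwise set $z_{k+1}=z_k+\frac r4\frac{x_k-z_k}{\|x_k-z_k\|}$, increase $k$, and go to Step 2.

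Algorithm 2 combines accelerated level steps (Lan, 2015) with cuts through the centroid of a log-concave measure. Fix $z=z_k$ and $Z=\mathcal Y_k$, and set
$$s=\frac r{64},\quad n=\lceil\mathcal E_Z(s)\rceil,\quad J=\lceil C\log(m(2+D/s))\rceil,\quad\theta=s\sqrt n,\quad\gamma=\frac\theta J,\quad\eta=\frac{Ls^2}{2n}.$$
Since $n\le2+D/s$, a large enough $C$ ensures
$$2m^{3/2}D\,2^{-J}\le\gamma,\qquad32J^4n\le e^{J^2/2},\qquad e^{-J}(2D^2+s^2)\le s^2/2.\tag{1}$$
By the definition of $\mathcal E_Z$, the set $Z$ has an $ns$-net $S$ with $\log|S|\le n$. Let $\pi$ be the log-concave probability measure on $\mathbb R^m$ with density proportional to
$$\exp\big(-\operatorname{dist}(\cdot,\operatorname{conv}S)^2/(2\gamma^2)\big).$$
For $u\in Z$, projected gradient descent gives an $\eta$-minimizer $\tilde x$ of $F_z(\cdot,u)$, and with it the affine model
$$\ell_u(y)=F_z(\tilde x,u)+\langle\nabla_yf(\tilde x,u),y-u\rangle.$$

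> **Algorithm 2: level test**
>
> **Step 1:** Input a level $\lambda$ and $\bar y\in Z$. Set $H=Z$ and $A=\mathbb R^m$.
>
> **Step 2:**
> (a) Let $c$ be the centroid of $\pi$ restricted to $A$, and let $u=(1-\frac1n)\bar y+\frac1n\mathcal P_Z(c)$.
> (b) Replace $H$ by $\{y\in H:\ell_u(y)-R(y)\ge\lambda\}$. If $H=\emptyset$, reject. Otherwise let $y'=\mathcal P_H(c)$.
> (c) If $\|y'-c\|\le\theta$, make an *ascent step*: replace $\bar y$ by $(1-\frac1n)\bar y+\frac1ny'$. Otherwise make a *cut*: replace $A$ by $\{a\in A:\langle y'-c,a-c\rangle\ge0\}$.
>
> **Step 3:** If $nJ$ ascent steps have been made, accept and return $\bar y$. Otherwise go to Step 2.

### 2.1 Complexity analysis

We first bound the error of the model.

**Lemma 1.** For all $y\in\mathcal Y$,
$$\psi_z(y)\le\ell_u(y)\le\psi_z(y)+\tfrac32L\|y-u\|^2+2\eta.$$

*Proof.* The first inequality follows from concavity of $F_z(\tilde x,\cdot)$. For $x\in\mathcal X$, strong convexity gives
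$$\tfrac L4\|x-\tilde x\|^2\le\tfrac L2\|x-x_z(u)\|^2+\tfrac L2\|\tilde x-x_z(u)\|^2\le F_z(x,u)-F_z(\tilde x,u)+2\eta.$$
Together with smoothness, this yields
$$F_z(x,y)\ge\ell_u(y)-2\eta+\tfrac L4\|x-\tilde x\|^2-L\|x-\tilde x\|\|y-u\|-\tfrac L2\|y-u\|^2.$$
Minimize the right side over $\|x-\tilde x\|$. ∎

The next lemma is where the entropy enters. The normalizing constant of $\pi$ is a Wills functional, whose relation to covering numbers was studied by Mourtada (2023). Liu et al. (2021) use a related potential for cuts. The repeated rounding of midpoints follows Milman and Szarek (2000).

**Lemma 2.** If $y\in Z$ and a Borel set $A$ satisfy $\Pr(y+\gamma g\in A)\ge\frac12$, then $\pi(A)\ge e^{-7J^4n}$.

*Proof.* Put $\rho=ns$, so that $\rho^2/\gamma^2=J^2n$. For $a,b\in S$, the midpoint $(a+b)/2$ lies in $Z$. Subtract from it a nearest point of $S$, and let $S'$ be the set of these differences. It has at most $|S|^2$ elements, each of norm at most $\rho$.

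By Carathéodory's theorem and rounding of the weights, each point of $\operatorname{conv}S$ is within $mD2^{-J}\le\gamma/(2\sqrt m)$ of an average of $2^J$ points of $S$. Pair these points and replace each pair by its rounded midpoint. The old average equals the new one plus an element of $\operatorname{conv}S'$. After $J$ rounds one point remains. Thus, with $B$ the unit ball,
$$\operatorname{conv}S\subseteq S+K,\qquad K=J\operatorname{conv}S'+\frac{\gamma}{2\sqrt m}B.$$

Write $W(K)=(2\pi\gamma^2)^{-m/2}\int e^{-\operatorname{dist}(a,K)^2/2\gamma^2}da$. Expanding the square and applying Cauchy–Schwarz gives
$$W(K)\le\mathbb E\sup_{q\in K}e^{\langle g,q\rangle/\gamma}\le\Big(\sum_{q\in S'}\mathbb Ee^{2J\langle g,q\rangle/\gamma}\Big)^{1/2}\big(\mathbb Ee^{\|g\|/\sqrt m}\big)^{1/2}\le|S|\,e^{J^4n+1}.$$
The last step uses $\|g\|/\sqrt m\le1+\|g\|^2/(4m)$. Therefore $W(\operatorname{conv}S)\le|S|\,W(K)\le e^{2n+J^4n+1}$.

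Choose $a\in S$ with $\|y-a\|\le\rho$. Cauchy–Schwarz for the Gaussian likelihood ratio gives $\frac14\le\Pr(a+\gamma g\in A)\,e^{J^2n}$. Since $\operatorname{dist}(\cdot,\operatorname{conv}S)\le\|\cdot-a\|$,
$$\pi(A)\ge\frac{\Pr(a+\gamma g\in A)}{W(\operatorname{conv}S)}\ge e^{-7J^4n}.\qquad∎$$

**Lemma 3.** Step 2(b) of Algorithm 1 can be carried out with $\tilde{\mathcal O}(\mathcal E_Z(r))$ models.

*Proof.* We first count the cuts in one run of Algorithm 2. Suppose that $j=16J^4n$ cuts have been made, and take $y$ in the set $H$ used for the last of them. The sets $H$ are nested, so the projection inequality places $y$ at depth more than $\theta$ in each of the $j$ half-spaces. By (1),
$$\Pr(y+\gamma g\notin A)\le je^{-J^2/2}\le\tfrac12.$$
A half-space through the centroid of a log-concave probability density has mass at most $1-1/e$ (Lovász and Vempala, 2007). Hence $\pi(A)\le(1-1/e)^j<e^{-7J^4n}$, contradicting Lemma 2. A run therefore uses $\mathcal O(J^4n)$ models.

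Rejection implies $\max_Z\Theta_z<\lambda$, by Lemma 1. In an ascent step, the new point $\bar y^+$ satisfies $\|\bar y^+-u\|=\|y'-\mathcal P_Z(c)\|/n\le\theta/n$. Lemma 1 and concavity of $\ell_u-R$ give
$$\Theta_z(\bar y^+)\ge\Big(1-\frac1n\Big)\Theta_z(\bar y)+\frac\lambda n-\frac{5Ls^2}{2n}.\tag{2}$$

To start, compute one model $\ell_u$, and let $y^0$ maximize $\ell_u-R$ over $Z$, with value $\lambda_0$. With $\Omega=2LD^2+Ls^2$, Lemma 1 gives
$$\lambda_0-\Omega\le\Theta_z(y^0)\le\max_Z\Theta_z\le\lambda_0.$$
Start each run at $y^0$. By (1) and (2), accepting a level $\lambda\le\lambda_0$ produces a point of value at least $\lambda-3Ls^2$. Bisecting $[\lambda_0-\Omega,\lambda_0]$ down to length $Ls^2$ takes $\mathcal O(J)$ runs and leaves an error of at most $4Ls^2\le\tau$. Finally, $\mathcal E_Z(s)\le64\,\mathcal E_Z(r)$. ∎

We turn to the outer loop. Let $\Phi_R=\max_y(f(\cdot,y)-R(y))$. Let $\hat z$ minimize $\Phi_R+L\|\cdot-z\|^2$ over $\mathcal X$, with value $V(z)$. The minimax theorem gives $V(z)=\max\Theta_z$, and $\hat z=x_z(y^*)$ for each maximizer $y^*$.

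**Lemma 4.** Suppose that $0\le R\le\omega$ and that $R$ is $\frac32\varepsilon$-Lipschitz. Then Algorithm 1 stops within $1+16L(\Delta+\omega)/\varepsilon^2$ iterations, and iteration $k$ costs $\tilde{\mathcal O}(\mathcal E_{\mathcal Y_k}(r))$ calls. At termination,
$$2L\|z_k-\hat z_k\|\le\varepsilon,\qquad\|\nabla G_{3L}(x_k,y_k)\|\le4\varepsilon.$$

*Proof.* Write $z=z_k$ and $x^*=x_z(y_k)$. Strong convexity gives
$$\tfrac L2\|\hat z-x^*\|^2\le F_z(\hat z,y_k)-\psi_z(y_k)\le V(z)-\Theta_z(y_k)\le\tau.$$
Likewise $\frac L2\|x_k-x^*\|^2\le\tau$, so
$$\|\hat z-x^*\|\le r/16,\qquad\|x_k-x^*\|\le r/16.\tag{3}$$
If the algorithm continues, the unit direction $e$ of its step has $\langle e,\hat z-z\rangle\ge r/4$. Evaluating the next proximal objective at $\hat z$ gives
$$V(z_{k+1})\le V(z)-\frac{Lr}2\langle e,\hat z-z\rangle+\frac{Lr^2}{16}\le V(z)-\frac{Lr^2}{16}.\tag{4}$$
This bounds the number of iterations.

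It also gives $L\|z-\hat z\|^2\le V(z)-\inf\Phi_R\le\Delta+\omega$. Hence $\|z-x_z(u)\|\le\sqrt{(\Delta+\omega)/L}+D$ for every $u$. Projected gradient descent from $z$, stopped by its residual, thus needs logarithmically many calls for each model and for Step 2(c). Lemma 3 now gives the cost of an iteration.

At termination, (3) gives $\|z-\hat z\|\le r/2$. By optimality of $x^*$, the first block of $\nabla G_{3L}(x^*,y_k)$ has norm at most $2L\|x^*-z\|\le\varepsilon$. Let $\Gamma=3L\|y'-y_k\|$ be the norm of the second block, where $y'$ is the projected point. Lemma 1 with $\tilde x=x^*$ and $\eta=0$ gives
$$\tau\ge\Theta_z(y')-\Theta_z(y_k)\ge\frac{\Gamma^2}{6L}-\frac{\varepsilon\Gamma}{2L},$$
so $\Gamma\le3.01\varepsilon$. Replacing $x^*$ by $x_k$ changes the two blocks by at most $7\varepsilon/16$ and $\varepsilon/16$. ∎

Taking $R=0$ and $\mathcal Y_k=\mathcal Y$ proves the main upper bound.

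**Theorem 1.** Under Assumption 1, for every compact convex $\mathcal Y$, Algorithm 1 finds an $\varepsilon$-optimization-stationary point with
$$\tilde{\mathcal O}\big(L\Delta\varepsilon^{-2}\,\mathcal E_{\mathcal Y}(\varepsilon/L)\big)$$
gradient calls.

**Remark 1.** The algorithm does not use $\Delta$. For game stationarity, $L$ can be removed as well. Fix $\beta>0$ and run copies with the guesses $2^j\beta$, $j\ge0$, giving copy $j$ a share of the calls proportional to $(j+1)^{-2}$. Stop when an output satisfies $\|\nabla G_\beta\|\le4\varepsilon$. Since $\|\nabla G_\beta\|$ is nondecreasing in $\beta$, the first guess that is at least $L$ passes this test. The bound holds with $\max\{L,\beta\}$ in place of $L$ and an extra factor $\log^2(2+L/\beta)$.

### 2.2 Game stationarity on the simplex

A vector with $\|y\|_q\le a$, where $1\le q\le2$, is within $ak^{1/2-1/q}$ of a $k$-sparse vector. By (F1), any convex $Z\subseteq\mathcal Y$ inside an $\ell_q$ ball of radius $a$ satisfies
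$$\mathcal E_Z(r)\lesssim1+(a/r)^{2q/(q+2)}.\tag{5}$$
We choose $R$ so that successive dual solutions are close in $\ell_{4/3}$.

**Theorem 2.** Let $\mathcal Y$ be the probability simplex, let $\varepsilon\le L$, and let Assumption 1 hold. A pair with $\|\nabla G_{3L}(x,y)\|\le4\varepsilon$ can be found with $\tilde{\mathcal O}\big(L^{7/5}(\Delta+\varepsilon)\varepsilon^{-12/5}\big)$ gradient calls.

*Proof.* Take $R(y)=\varepsilon\sum_iy_i^{3/2}$. On the simplex, $0\le R\le\varepsilon$ and $\|\nabla R\|=\frac32\varepsilon$, so Lemma 4 applies. In the notation of its proof, put $h=z_{k+1}-z$. Strong convexity gives
$$\psi_{z+h}(y_k)\ge\psi_z(y_k)+2L\langle z-x^*,h\rangle-L\|h\|^2.$$
Subtract this from the first inequality in (4) and use (3):
$$V(z_{k+1})-\Theta_{z_{k+1}}(y_k)\le\tau+2L\|h\|\,\|\hat z-x^*\|+2L\|h\|^2\le\varepsilon r.$$
Write $y=y_k$, and let $y^*$ maximize $\Theta_{z_{k+1}}$. Comparing $y^*$ with the midpoint and using concavity of $\psi_{z_{k+1}}$, we get
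$$\varepsilon r\ge R(y)+R(y^*)-2R\Big(\frac{y+y^*}2\Big)\ge\frac{3\varepsilon}{16}\sum_i\frac{(y_i-y_i^*)^2}{\sqrt{y_i+y_i^*}},$$
where $0/0=0$. By Hölder's inequality, the sum is at least $\|y-y^*\|_{4/3}^2/\sqrt2$. We may therefore take
$$\mathcal Y_{k+1}=\{y'\in\mathcal Y:\|y'-y_k\|_{4/3}\le\sqrt{8r}\}.$$
By (5), the first iteration costs $\tilde{\mathcal O}(r^{-2/3})$ calls and each later one costs $\tilde{\mathcal O}(r^{-2/5})$. The first cost is absorbed because $L(\Delta+\varepsilon)/\varepsilon^2\ge1/r$. ∎

## 3 A lower bound for every dual set

The hard instance is a chain of $T$ hidden primal directions, as in Carmon et al. (2020). To uncover the next direction, an algorithm must solve a concave problem in $n$ variables. These problems use local smoothing (Guzmán and Nemirovski, 2015) and hidden signs (Braun et al., 2017). The new feature is that all $T$ problems occupy the same $n$ dual coordinates, and the primal variable selects among them.

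Suppose that $\mathcal Y$ carries an $n$-cube of side $6\sqrt n$. Then some affine map $v:\mathbb R^m\to\mathbb R^n$ is $n^{-1/2}$-Lipschitz and satisfies $v(\mathcal Y)\supseteq[-3,3]^n$.

The *candidates* for coordinate $i$ are the $2n$ functions $j/n-\xi v_i$, with $1\le j\le n$ and $\xi=\pm1$. For each stage $t\le T$ and each $i$, draw one candidate uniformly and independently, and call it *secret*. Let $p_t$ be the maximum of the $n$ secrets of stage $t$, and let $\xi_t$ be their sign vector.

Put $p_0(v)=\max\{-2,\|v\|_\infty-5\}$. Let $\mathsf S$ be the Moreau envelope with parameter $\nu=1/(20n)$, and define
$$a_0=\mathsf Sp_0,\qquad a_t=\mathsf S\max\{p_0,p_t\},\qquad b_t=\mathsf S\max\{p_0,p_t,-1\}.$$
These functions are convex, $1$-Lipschitz and $20n$-smooth. Since $\mathsf S$ is monotone, commutes with adding constants and preserves minima,
$$-2\le a_0\le a_t\le b_t\le a_0+6,\qquad b_t\ge-1,\qquad(a_0,a_t,b_t)(3\xi_t)=(-2,-2,-1).\tag{6}$$

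The proximal point of a $1$-Lipschitz function is within $\nu$ of $v$. Consequently, deleting affine pieces that lie more than $2\nu$ below the maximum at $v$ changes neither the value nor the gradient of the envelope at $v$. We call this property *locality*. Say that $v$ *solves* stage $t$ if $p_t(v)<-\frac12$. If it does not, locality shows that $a_t$ and $b_t$ have the same value and gradient at $v$.

We need three scalar functions:

- $\sigma(s)=\sin^2(\pi(s-\frac14))$ on $[\frac14,\frac34]$, extended by $0$ on the left and $1$ on the right;
- $\phi(s)=\frac34-\frac14\tanh s$;
- $h(s)=\int_0^s\min\{1,\max\{0,u\}\}\,du$.

For $w\in\mathbb R^T$, write $\sigma_t=\sigma(w_t)$, with $\sigma_0=1$ and $\sigma_{T+1}=0$. Set
$$\alpha_t=\sigma_{t-1}(1-\sigma_t),\qquad\alpha=\sum_{t=1}^T\alpha_t,\qquad c_t=\phi(w_t)a_t+(1-\phi(w_t))b_t,$$
$$\bar f(w,v)=\sum_{t=1}^T\Big[h\big(\sigma_{t+1}-w_t-\tfrac14\big)-14\sigma_t\Big]-\frac{a_0(v)+\sum_t\alpha_tc_t(v)}{1+\alpha}.\tag{7}$$
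Finally, let $U=(u_1,\dots,u_T)$ be a uniformly random orthonormal frame in $\mathbb R^d$. The instance is
$$f(x,y)=\bar f(U^\top x,v(y)),\qquad\mathcal X=\{x:\|x\|\le2\sqrt T\},\qquad x_0=0.$$

### 3.1 Complexity analysis

**Lemma 5.** The instance is concave in $y$, its gradient is $L_0$-Lipschitz for an absolute constant $L_0\ge1$, and its initial gap is at most $20T$.

*Proof.* The fraction in (7) is a convex combination of the functions $a_0,a_t,b_t$. So $f$ is concave and $20$-smooth in $y$. By (6), $\Phi(0)\le2$ and $\Phi\ge-14T-4$.

For fixed $v$, the fraction equals $a_0+P/(1+\alpha)$, where $P=\sum_t\alpha_t(c_t-a_0)\in[0,6\alpha]$. Each coordinate of $w$ occurs in at most two terms of any sum. Thus $P$, $\alpha$ and the first sum in (7) have $C$-Lipschitz gradients. Since $P$ and $\alpha$ are nonnegative on $\mathbb R^T$, it follows that $\|\nabla P\|^2+\|\nabla\alpha\|^2\le C\alpha$. The quotient rule now bounds the gradient of $P/(1+\alpha)$, and almost everywhere its Hessian, by absolute constants.

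For the mixed derivatives, apply the same argument to $\sum_t\alpha_t(2+\langle\nabla_v(c_t-a_0),e\rangle)\in[0,4\alpha]$, where $e$ is any unit vector. ∎

**Lemma 6.** With $L=L_0$, no $x\in\mathcal X$ with $|\langle u_T,x\rangle|<\frac18$ is $\frac1{50}$-optimization-stationary.

*Proof.* Let $q=-\nabla_w\bar f$. By (6), the derivative of the fraction in (7) with respect to any $\alpha_j$ is at most $6$ in absolute value. Only $\alpha_t$ and $\alpha_{t+1}$ involve $w_t$, and $0\le h'\le1$. Hence
$$q_t\ge\sigma'(w_t)+h'\big(\sigma_{t+1}-w_t-\tfrac14\big)+\frac{\alpha_t}{1+\alpha}|\phi'(w_t)|\,(b_t-a_t)(v).\tag{8}$$
All three terms are nonnegative. Also, $q_t=0$ when $w_t\ge\frac34$.

We claim that $\|q\|>\frac1{20}$ whenever $w_T\le\frac14$ and $v$ maximizes $\bar f(w,\cdot)$ over $v(\mathcal Y)$. Suppose otherwise. Since $\sigma'^2=4\pi^2\sigma(1-\sigma)$, inequality (8) gives
$$\delta:=\sum_t\min\{\sigma_t,1-\sigma_t\}\le\|q\|^2/(2\pi^2)<10^{-3}.$$
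Call $t$ *high* if $w_t>\frac12$, and *low* otherwise. A low index followed by a high one would make the second term of (8) at least $\frac14-\delta$. So the low indices form an interval $\{k,\dots,T\}$. It follows that
$$\alpha_k\ge1-\delta,\qquad\sum_{t\ne k}\alpha_t\le\delta.$$
The second term of (8) also gives $w_k\ge-0.3$, and therefore $|\phi'(w_k)|\ge\frac16$.

Now compare the maximizer $v$ with $3\xi_k$. By (6), we have $a_0(v)\ge a_0(3\xi_k)$ and $c_t(3\xi_k)-c_t(v)\le6$ for every $t$. Thus
$$\tfrac12(1-\delta)(a_k(v)+2)\le\alpha_k\big(c_k(v)-c_k(3\xi_k)\big)\le6\delta.$$
Hence $(b_k-a_k)(v)\ge0.98$, and (8) gives $q_k\ge0.08$. This contradiction proves the claim.

Suppose that $x$ is stationary, with proximal point $\hat x$. Then $\|x-\hat x\|\le\frac1{100}$, so $w=U^\top\hat x$ has $w_T\le\frac14$. The saddle point conditions of the proximal problem provide a maximizer $y$ of $f(\hat x,\cdot)$ for which $Uq$ is within $\frac1{50}$ of the normal cone of $\mathcal X$ at $\hat x$. However,
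$$\langle Uq,\hat x\rangle=\sum_tq_tw_t\le\sqrt T\,\|q\|.$$
Since $\mathcal X$ has radius $2\sqrt T$, the distance from $Uq$ to that cone is at least $\|q\|/2>\frac1{40}$. This is a contradiction. ∎

It remains to show that $u_T$ stays hidden.

**Lemma 7.** Let an algorithm make at most $K\le Tn/64$ calls and output $x\in\mathcal X$. If $d$ is large enough, then $|\langle u_T,x\rangle|<\frac18$ with probability at least $\frac34$.

*Proof.* We run the algorithm against a simulated oracle with a current stage $t$, initially $1$. Let $f^{(t)}$ be obtained from $f$ by setting $\sigma_j\equiv0$ and deleting the $j$th $h$-term, for all $j\ge t$. This function involves no later direction or secret. It involves $u_t$ only through $\phi(w_t)(b_t-a_t)$.

Given a query $(x,y)$, the oracle scans the candidates of stage $t$ in decreasing order of their values at $v(y)$. It proceeds to the first secret, and then through all candidates within $2\nu$ of that value. If $v(y)$ solves the stage, the oracle discloses $u_t$ and all secrets of the stage, and uses stage $t+1$ for the next query. In either case it answers with $f^{(t)}$. By locality, the answer is determined by the scan and the disclosed data. Once all stages are solved, it answers with $f$.

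*Counting solved stages.* A *test* is the first inspection of a candidate whose coordinate's secret has not yet been found. Given the past, each unfound secret of the current stage is uniform on its untested candidates. So a test succeeds with probability at least $1/(2n)$, and a scan makes at most $2n$ tests in expectation up to its first secret. Since $2\nu<1/n$, the rest of the scan meets at most two candidates per coordinate. The total number $\mathsf T$ of tests therefore satisfies $\mathbb E\mathsf T\le4nK$.

Call a pair $(t,i)$ *done* if it has had $n$ tests, or if one of its first $n$ tests succeeded. Each of those first tests succeeds with conditional probability at most $1/n$. So the expected number of done pairs is at most $2\,\mathbb E\mathsf T/n\le8K$.

If $v$ solves stage $t$, the scan passes every candidate with a positive value. Each coordinate has at least $n$ of these, so all pairs $(t,i)$ are done. By Markov's inequality, all $T$ stages are solved with probability at most $8K/(Tn)\le\frac18$.

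*Comparison with the true oracle.* Given the simulated past, the undisclosed directions form a uniform frame orthogonal to the disclosed ones. For each query, for the output, and for each undisclosed $u_j$,
$$\Pr\big(|\langle u_j,x\rangle|\ge\tfrac18\big)\le256T/(d-T).$$
For large $d$, none of these events occurs, with probability at least $\frac78$. In that case $f^{(t)}=f$ near every query, so the simulated and true runs coincide. Combining the two estimates proves the lemma. ∎

**Theorem 3.** There are absolute constants $c,C>0$ with the following property. Let $\mathcal Y$ be any compact convex set, and let $\Delta\ge C\varepsilon^2/L$. Suppose that a randomized algorithm finds an $\varepsilon$-optimization-stationary point with probability at least $\frac12$ on every instance with dual set $\mathcal Y$ satisfying Assumption 1. Then its worst-case number of gradient calls is at least
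$$c\,L\Delta\varepsilon^{-2}\,\mathcal Q_{\mathcal Y}(\varepsilon/L).$$

*Proof.* Put $\lambda=50L_0r$, $n=\mathcal Q_{\mathcal Y}(6\lambda)$ and $T=\lfloor L_0\Delta/(20L\lambda^2)\rfloor$. Build the instance on $\mathcal Y/\lambda$, and rescale it to $(L\lambda^2/L_0)f(x/\lambda,y/\lambda)$ on $\lambda\mathcal X\times\mathcal Y$. It satisfies Assumption 1, and the accuracy $\frac1{50}$ becomes $\varepsilon$.

By Lemmas 6 and 7, an algorithm with at most $Tn/64$ calls fails with probability at least $\frac34$ on the random instance, and hence on some fixed instance. By (F2), $n=\Omega(\mathcal Q_{\mathcal Y}(r))$.

If $\mathcal Y/\lambda$ carries no cube of the required size, take $n=1$, $\xi_t=1$ and $v\equiv3$. Lemmas 5 and 6 still apply. The conclusion of Lemma 7 holds because each query solves at most one stage. ∎

## 4 Tightness of the bounds

We find cubes through the following Sauer–Shelah type estimate, a simple relative of results of Rudelson and Vershynin (2006).

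**Lemma 8.** Let $K\subset\mathbb R^k$ be compact and convex, with diameter at most $D$ and volume at least $(e\gamma)^k$. Then $K$ carries a cube of side $\gamma$ and dimension at least $k/\log(1+kD/\gamma)$.

*Proof.* The fibers of $K$ in direction $e_i$ are intervals, so
$$\operatorname{vol}K\le\operatorname{vol}\big(K\cap(K-\gamma e_i)\big)+\gamma\operatorname{vol}\big(\mathcal P_{e_i^\perp}K\big).$$
Apply this successively for $i=1,\dots,k$ to all resulting sets. There is one final term for each set $I$ of indices at which the first alternative was taken. That term is at most $\gamma^{k-|I|}D^{|I|}$. It vanishes unless the projection of $K$ on the coordinates $I$ contains a cube of side $\gamma$. If $j$ is the largest such $|I|$, then
$$e^k\le\sum_{i\le j}\binom ki(D/\gamma)^i\le(1+kD/\gamma)^j.\qquad∎$$

We also use two published inequalities for the Gaussian width $w(Z)=\mathbb E\sup_{y\in Z}\langle g,y\rangle$ of a compact convex $Z\subset\mathbb R^m$. Sudakov's inequality states that $\rho\sqrt{\log M}\le Cw(Z)$ if $Z$ contains $M$ points at mutual distance at least $\rho$. The theorem of Milman and Pisier (1987), in the form given by E. Milman (2015), implies
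$$w(Z)\le C\log(2m)\sum_{k=1}^m\gamma_k,\qquad\gamma_k=\max_{\dim E=k}\operatorname{vol}(\mathcal P_EZ)^{1/k}.\tag{9}$$
It is stated there for symmetric bodies. The general case follows by passing to $Z-Z$ and using the Rogers–Shephard bound $\operatorname{vol}(K-K)\le4^k\operatorname{vol}K$.

**Theorem 4.** Let $\mathcal Y\subset\mathbb R^m$ be compact and convex.

(a) If $\mathcal Y$ is invariant under coordinate permutations, or under coordinate sign changes, then $\mathcal E_{\mathcal Y}(r)\lesssim\mathcal Q_{\mathcal Y}(r)$.

(b) If $\mathcal Y$ is a polytope with $M$ vertices, then $\mathcal E_{\mathcal Y}(r)\lesssim\mathcal Q_{\mathcal Y}(r)\log(2M)$.

(c) In all cases, $\mathcal E_{\mathcal Y}(r)\lesssim\sup_{0<r'\le r}(r'/r)^{2/3}\mathcal Q_{\mathcal Y}(r')$.

*Proof.* (a) Put $n=\mathcal Q_{\mathcal Y}(r)+1$. If $m\le2n$, apply (F1) to the whole space. Otherwise, suppose first that $\mathcal Y$ is permutation-invariant, and take $y\in\mathcal Y$ with $y_1\ge\dots\ge y_m$.

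Let $n\le j\le m/2$. Swapping the coordinates $i$ and $m+1-i$ independently for $i\le j$ shows that $\mathcal Y$ contains a $j$-cube of side $\sqrt2(y_j-y_{m+1-j})$. By (F2) and the choice of $n$,
$$y_j-y_{m+1-j}\le nr/\sqrt j.$$
Outside its $2n$ extreme coordinates, $y$ is thus within $nr\sqrt{1+\log m}$ of the constant vector given by its median. So $\mathcal Y$ lies within that distance of a union of $m^{2n}$ subspaces of dimension $2n+1$, and (F1) applies.

In the sign-invariant case, flipping the $j$ largest coordinates shows that the $j$th largest modulus is at most $nr/\sqrt j$ for $j\ge n$. The rest is the same.

(b) Choose $a_0\in\mathcal Y$. Let $a_j$ be a point of $\mathcal Y$ farthest from the affine hull of $a_0,\dots,a_{j-1}$, at distance $h_j$. These distances are nonincreasing. Let $k$ be the first index with $h_k\le k^{3/2}r$.

Write $y\in\mathcal Y$ as a convex combination of vertices, and sample $k$ vertices with these weights. In the directions orthogonal to the affine hull of $a_0,\dots,a_{k-1}$, their average has mean squared error at most $h_k^2/k\le k^2r^2$. So $\mathcal Y$ lies within $kr$ of $M^k$ translates of this hull. By (F1), $\mathcal E_{\mathcal Y}(r)\lesssim k\log(2M)$.

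If $j=k-1\ge1$, the simplex with vertices $a_0,\dots,a_j$ has volume at least $h_j^j/j!\ge(r\sqrt j)^j$. Lemma 8 gives $\mathcal Q_{\mathcal Y}(r/e)\gtrsim j$, and (F2) gives $\mathcal Q_{\mathcal Y}(r)\gtrsim k$.

(c) We may assume $n:=\mathcal E_{\mathcal Y}(r)\ge4$. For $\rho=nr/4$, the definition of $\mathcal E_{\mathcal Y}$ gives $\log N(\mathcal Y,\rho)\ge n/2$. Since $N(\mathcal Y,D)=1$, some $\rho'=2^j\rho$ with $j\ge0$ satisfies
$$\log N(\mathcal Y,\rho')-\log N(\mathcal Y,2\rho')\gtrsim n.$$
Hence a ball of radius $2\rho'$ contains a $\rho'$-separated subset of $\mathcal Y$ whose cardinality has logarithm $\gtrsim n$. Shrink the convex hull of this subset about one of its points by the factor $\rho/\rho'$. The result is a set $Z\subseteq\mathcal Y$ of diameter at most $4\rho$, and $w(Z)\gtrsim\rho\sqrt n$ by Sudakov's inequality.

By (9), some $k$ has $k\gamma_k\gtrsim\rho\sqrt n$. The diameter bound gives $\gamma_k\le C\rho/\sqrt k$, so $k\gtrsim n$. Lemma 8 now yields
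$$\mathcal Q_{\mathcal Y}(r')\gtrsim k,\qquad r'=\frac{\gamma_k}{e\sqrt k}\gtrsim r\,(n/k)^{3/2}.$$
If $r'\le r$, then $(r'/r)^{2/3}\mathcal Q_{\mathcal Y}(r')\gtrsim n$. Otherwise $\mathcal Q_{\mathcal Y}(r)\ge\mathcal Q_{\mathcal Y}(r')\gtrsim n$. ∎

**Corollary 1.** Fix $L,\Delta$, and let $\varepsilon_0$ satisfy the accuracy condition of Theorem 3.

1. In cases (a) and (b), the deterministic and randomized complexities of optimization stationarity are both $\tilde\Theta(L\Delta\varepsilon^{-2}\mathcal E_{\mathcal Y}(\varepsilon/L))$ for $\varepsilon\le\varepsilon_0$. In case (b), the hidden factors include $\log(2M)$.
2. Let $\mathcal Y$ be arbitrary and $0\le\kappa\le2/3$. If some randomized algorithm needs at most $A\varepsilon^{-2-\kappa}$ calls for all $\varepsilon\le\varepsilon_0$, then Algorithm 1 needs $\tilde{\mathcal O}(A\varepsilon^{-2-\kappa})$ calls in the same range.

*Proof.* The first part combines Theorems 1, 3 and 4. For the second, Theorem 3 gives $L\Delta\,\mathcal Q_{\mathcal Y}(r')\le CA(Lr')^{-\kappa}$ for $r'\le\varepsilon_0/L$. Insert this in Theorem 4(c) and apply Theorem 1. ∎

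**Remark 2.** The upper bounds in Table 1 follow from (F1), (5) and $\mathcal E_{\mathcal Y}(r)\le1+D/r$. The lower bounds come from $n$-cubes with the following sides:

- $2n^{-1/q}$ in the $\ell_q$ ball, for $n\le m$;
- $2n^{-a-1/2}$ in the ellipsoid, for $n\le m$;
- $\min\{n^{-1},(kn)^{-1/2}\}$ in the capped simplex, for $n\le m/2$, by the swaps in part (a) and (F2).

## 5 Nonconvex-linear minimax problems

When $f$ is affine in $y$, its coupling matrix changes slowly and can be reused, much like the lazy Hessians of Doikov et al. (2023).

**Theorem 5.** Let $\mathcal Y=\{y\in\mathbb R^m:\|y\|\le a\}$, and let $f(x,y)=f_0(x)+\langle y,F(x)\rangle$ satisfy Assumption 1. An $\varepsilon$-optimization-stationary point can be found deterministically with $\mathcal O(m+\sqrt m\,L\Delta\varepsilon^{-2})$ gradient calls.

*Proof.* Comparing the gradients at $y$ and $-y$ shows that the Jacobian $\nabla F$ is $(L/a)$-Lipschitz in operator norm. We take outer steps of length at most $r$. Once every $j=\lceil\sqrt m\rceil$ steps, we compute $M=\nabla F(z)$ at the current center $z$ with $m+1$ calls. Then $\|\nabla F-M\|\le jLr/a$ on $\mathcal X_z=\{x\in\mathcal X:\|x-z\|\le r\}$ throughout.

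Consider the convex-concave function $F_z$ on $\mathcal X_z\times\mathcal Y$, in the variables $((x-z)/r,\,y/a)$. Its domain has diameter at most $\sqrt8$. Its saddle operator is $\mathcal G+\mathcal B$, where the known monotone affine part $\mathcal B$ comes from $\langle y,Mx\rangle$. The remainder $\mathcal G$ is $\Lambda$-Lipschitz with $\Lambda=5jLr^2$. Iterate
$$w=\mathcal P\big(p-(\mathcal G(p)+\mathcal B(w))/\Lambda\big),\qquad p^+=\mathcal P\big(p-(\mathcal G(w)+\mathcal B(w))/\Lambda\big).$$
The first equation is a strongly monotone variational inequality with known data, so an iteration takes two calls. As in Nemirovski (2004), the two projection inequalities give, for every feasible $w'$,
$$\langle(\mathcal G+\mathcal B)(w),w-w'\rangle\le\frac\Lambda2\big(\|p-w'\|^2-\|p^+-w'\|^2\big)+\frac{\|\mathcal G(w)-\mathcal G(p)\|^2}{2\Lambda}-\frac\Lambda2\|w-p\|^2.$$
The last two terms have a nonpositive sum. After $\mathcal O(\Lambda/\tau)=\mathcal O(j)$ iterations, the average of the points $w$ has duality gap at most $\tau$. Its primal part $x$ is then a $\tau$-minimizer of $\Phi+L\|\cdot-z\|^2$ on $\mathcal X_z$, and lies within $r/16$ of the exact minimizer.

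If $\|x-z\|\le3r/8$, that minimizer is within $r/2$ of $z$. The ball constraint is then inactive, and $z$ is $\varepsilon$-optimization-stationary. Otherwise
$$\Phi(x)\le\Phi(z)+\tau-\tfrac9{64}Lr^2\le\Phi(z)-\tfrac18Lr^2,$$
and we move to $x$. There are at most $1+8L\Delta/\varepsilon^2$ outer steps, which gives the bound. ∎

**Remark 3.** On the unit ball of dimension $m=\lfloor L/\varepsilon\rfloor$, linear objectives need $\mathcal O(\varepsilon^{-5/2})$ calls by Theorem 5. On the same set and for the same criterion, concave objectives need $\Omega(\varepsilon^{-3})$ calls by Theorem 3.

## 6 Conclusions

We bounded the gradient complexity of (P) on every dual set, from above by its metric entropy and from below by the cubes in its projections. The bounds agree up to logarithms on permutation-invariant sets, sign-invariant sets and polytopes with polynomially many vertices. On those sets, randomization saves at most logarithmic factors. The lower bound also separates linear from concave objectives.

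Three questions remain open here. For arbitrary sets, we have only the optimality statement in Corollary 1(2), rather than tightness at each accuracy. We have no lower bound matching the exponent $12/5$ of Theorem 2. We also do not know whether a single-loop method with cheap iterations can attain the rates in Table 1.
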